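# CRITICAL POINTS OF NONCONVEX ORIENTED DISTANCE FUNCTIONS AND THE POSITIVE GROTHENDIECK PROPERTY, WITH APPLICATIONS TO VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which ordering cones the oriented distance function of a closed free disposal set can be Clarke critical at every point. In weakly Lindelöf determined Banach spaces, which include all separable and all reflexive spaces, we prove a dichotomy. If every positive weak\* null sequence is weakly null, the critical set is nowhere dense for every equivalent norm. Otherwise it is the whole space for some equivalent norm and some set. For a fixed norm on a separable space, we also determine the constant Clarke subdifferentials of oriented distance functions. The dual unit ball is one of them exactly when the norm is octahedral. Rules with nonzero multipliers for smooth vector optimization problems follow.

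## 1. Introduction

The oriented distance function $\Delta_A$ of Hiriart-Urruty [14] is a standard tool for scalarizing vector optimization problems (see [10, 20]). Its subgradients serve as multipliers in the resulting optimality conditions, so these conditions carry no information at a point where $0\in\partial\Delta_A$.

Czarnecki and Thibault [9] related the absence of such critical points on the boundary of $A$ to the epi-Lipschitz property. Tang and Gao [19] studied nonconvex sets that are free disposal with respect to a convex cone $K$, and obtained

$$\partial\Delta_A(y)\subseteq K^-\cap\mathbb B^*,\qquad \forall y\in Y. \tag{1}$$

For solid $K$ they excluded the zero subgradient at boundary points, and at all points when $A$ is nearly convex. They also showed by examples that it may occur when $K$ is not solid.

Many natural cones, such as those of $L^p[0,1]$ for $p<\infty$, are not solid. This raises two questions. *For which cones can zero be a subgradient at every point? Can (1) even be an equality at every point?*

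For general Lipschitz functions on separable spaces, such saturation is typical, by the work of Borwein and Wang [5] and Borwein, Moors and Wang [4]. Distance functions are more rigid, because they decrease at unit rate towards the set. For example, their Fréchet subgradients outside the set have norm one [1]. This alone does not control the Clarke subdifferential, which is enlarged by weak\* limits and convex combinations. That subdifferential has been studied under geometric assumptions on the norm [2, 3], and under regularity of the distance function [6]. In finite dimensions, see [17] for critical values and [18] for dense sets of nondifferentiability. We know of no earlier answer to either question.

The first answer depends neither on solidness nor on reflexivity alone. In weakly Lindelöf determined spaces, when all equivalent norms are allowed, the exact dividing line is the *positive Grothendieck property*, known from the theory of Banach lattices (Theorem 4.1). In separable spaces with a fixed norm, the second answer depends on the convex subsets of the dual sphere (Corollary 4.4). In particular, equality holds everywhere in (1) for suitable sets in $c_0$, $\ell_1$ and $L^1[0,1]$, with their usual norms and cones.

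Section 2 collects the tools and settles the solid case. Section 3 contains a descent theorem and a converse construction. Section 4 proves the characterizations, and Section 5 applies them to optimality conditions. Section 6 concludes.

## 2. Preliminaries

Let $Y\ne\{0\}$ be a real Banach space. We write $B(y,r)$ for a closed ball, $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $Y$ and $Y^*$, and $\mathbb S^*$ for the unit sphere of $Y^*$. For nonempty bounded $C\subseteq Y^*$, put $\sigma_C(v):=\sup_{\psi\in C}\psi(v)$.

Throughout, $K\subseteq Y$ is a convex cone containing $0$, and

$$K^+:=\{\psi\in Y^*:\psi\ge0\text{ on }K\},\qquad K^-:=-K^+.$$

A set $A$ is *nontrivial* if $\emptyset\ne A\ne Y$, and *free disposal* if $A+K=A$. Its oriented distance function is $\Delta_A:=d_A-d_{A^c}$.

**Lemma 2.1** ([19, 20]). *Let $A$ be nontrivial.*

(i) *$\Delta_A$ is 1-Lipschitz and $\Delta_{A^c}=-\Delta_A$. Moreover, $\Delta_A$ is negative on $\operatorname{int}A$, zero on $\operatorname{bd}A$ and positive outside $\operatorname{cl}A$.*

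(ii) *If $A$ is free disposal, then (1) holds.*

For a Lipschitz function $g$, the Clarke derivative

$$g^\circ(y;v):=\limsup_{z\to y,\ t\downarrow0}\frac{g(z+tv)-g(z)}t$$

is upper semicontinuous in $y$. As a function of $v$, it is the support function of the weak\* compact convex set $\partial g(y)$. We use the standard calculus of [8]. In particular, if $\partial g(y)\subseteq Q$ for all $y$, Lebourg's mean value theorem gives

$$g(x)-g(y)\le\sigma_Q(x-y),\qquad\forall x,y\in Y. \tag{2}$$

Write $\psi\in\hat\partial_\varepsilon g(z)$ if $\liminf_{x\to z}\,[g(x)-g(z)-\psi(x-z)]/\|x-z\|\ge-\varepsilon$. The Mordukhovich subdifferential $\partial_Mg(y)$ consists of the weak\* limits of sequences $\psi_n\in\hat\partial_{\varepsilon_n}g(z_n)$ with $z_n\to y$ and $\varepsilon_n\downarrow0$. It is contained in $\partial g(y)$; see [16].

By separation, a nonempty weak\* compact convex set $C$ satisfies, for $\theta\ge0$,

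$$C\cap\theta\mathbb B^*\neq\emptyset\iff\sigma_C(v)\ge-\theta\|v\|\quad\forall v. \tag{3}$$

Hence the sets

$$\Sigma_\theta(A):=\{y\in Y:\partial\Delta_A(y)\cap\theta\mathbb B^*\ne\emptyset\}$$

are closed. We call $\Sigma_0(A)$ the *critical set*. It is empty in the solid case, without the near convexity assumed in [19, Theorem 4.6].

**Proposition 2.2.** *Let $A$ be nontrivial and free disposal, and let $B(k,\rho)\subseteq K$ with $\rho>0$. Then $\psi(k)\le-\rho$ for all $y\in Y$ and $\psi\in\partial\Delta_A(y)$.*

*Proof.* For $s>0$ we have $A+sB(k,\rho)\subseteq A$ and $A^c-sB(k,\rho)\subseteq A^c$. Therefore

$$d_A(z+sk)\le\max\{d_A(z)-s\rho,0\},\qquad d_{A^c}(z-sk)\le\max\{d_{A^c}(z)-s\rho,0\}.$$

So the Lipschitz function $\varphi(t):=\Delta_A(y+tk)$ satisfies $\varphi'(t)\le-\rho$ wherever it is differentiable and nonzero. It has at most one zero, since $\operatorname{cl}A+sk\subseteq\operatorname{int}A$ for $s>0$. Integration gives $\Delta_A(y+tk)\le\Delta_A(y)-\rho t$ for all $y$ and all $t>0$. Thus $\Delta_A^\circ(y;k)\le-\rho$. □

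**Definition 2.3** (see [12, Sect. 6.3]). The pair $(Y,K)$ has the *positive Grothendieck property* if every weak\* null sequence in $K^+$ is weakly null.

**Example 2.1.** (i) The property holds if $Y$ is reflexive. It also holds if $B(k,\rho)\subseteq K$ with $\rho>0$, because then $\rho\|\psi\|\le\psi(k)$ on $K^+$.

(ii) It holds for the pointwise cone of $\ell_p(C[0,1])$, $1<p<\infty$, although this cone is not solid and the space is not reflexive. Indeed, let $\psi_n=(\mu_{n,j})_j$ be positive and weak\* null. Then $\|\mu_{n,j}\|=\mu_{n,j}([0,1])\to0$ for each $j$. So the bounded sequence of vectors $(\|\mu_{n,j}\|)_j$ is weakly null in $\ell_p^*$. For $\xi=(\xi_j)\in\ell_p(C[0,1]^{**})$ we obtain $|\xi(\psi_n)|\le\sum_j\|\xi_j\|\|\mu_{n,j}\|\to0$.

(iii) It fails for the positive cones of $c_0$, $\ell_1$ and $L^1[0,1]$. Take, respectively, the coordinate functionals, the indicators of $\{n,n+1,\dots\}$, and the indicators of $[0,1/n]$. Each sequence is weak\* null and has its convex hull in $\mathbb S^*$.

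Finally, $Y$ is *weakly Lindelöf determined* (WLD) if there is a set $M\subseteq Y$ with dense linear span such that

$$\operatorname{supp}\psi:=\{m\in M:\psi(m)\ne0\}$$

is countable for every $\psi\in Y^*$. All weakly compactly generated spaces are WLD, in particular all separable and all reflexive spaces [13, Chapter 5].

## 3. Descent properties of oriented distance function

Suppose that a lower bound for the Clarke derivative holds on an open set away from the boundary. We show that it is realized by functionals which almost norm one common sequence of unit vectors. No nearest points or points of differentiability are needed.

The map $\Phi$ below serves only for separable reduction. For separable $Y$ we take $\Phi$ constantly equal to a countable dense set, so that $Z=Y$.

**Theorem 3.1.** *Let $A$ be nontrivial, and let $Q\subseteq\mathbb B^*$ be a weak\* compact convex set containing $\partial\Delta_A(y)$ for all $y\in Y$. Let $U$ be a nonempty open set disjoint from $\operatorname{bd}A$, and let $p:Y\to\mathbb R$ be continuous with*

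$$\Delta_A^\circ(y;v)\ge p(v),\qquad\forall y\in U,\ \forall v\in Y.$$

*Let $\varepsilon\in(0,1)$, and let $\Phi$ assign a countable subset of $Y$ to each finite subset of $Y$.*

*Then there are a countable $\mathbb Q$-linear subspace $D$, with $\Phi(J)\subseteq D$ for all finite $J\subseteq D$, and unit vectors $w_n\in Z:=\operatorname{cl}D$, such that the convex set*

$$F:=\{\psi\in Q:\liminf_n\psi(w_n)\ge1-\varepsilon\}$$

*is nonempty and satisfies $\sigma_F\ge p$ on $Z$.*

*Proof.* Since $\Delta_{-A^c}(y)=-\Delta_A(-y)$, we have $\partial\Delta_{-A^c}(y)=\partial\Delta_A(-y)$. After shrinking $U$, and replacing $(A,U)$ by $(-A^c,-U)$ if necessary, we may assume that $U\cap\operatorname{cl}A=\emptyset$.

Write $d:=\Delta_A$ and $\sigma:=\sigma_Q$. Both are 1-Lipschitz. Fix $y_0\in U$ and $r>0$ with $B(y_0,r)\subseteq U$ and $2r<d(y_0)$.

**Step 1: the inductive conditions.** We construct $y_n,v_n\in Y$ and $t_n>0$ for $n\ge1$.

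The directions are fixed by the following rule. Once $y_0,\dots,y_m$ are known, let $D_m$ be the smallest $\mathbb Q$-linear subspace that contains them and is closed under $\Phi$. It is countable. List it as $(v_n)$ along the indices $n=2^m(2j+1)$, $j\ge0$, repeating each element infinitely often. Since $2^m>m$, the vector $v_{n+1}$ is known once $y_n$ is. Put $D:=\bigcup_mD_m$.

Set

$$x_i:=y_i+t_iv_i,\qquad\alpha_i:=p(v_i)-1/i,\qquad\ell_n:=\sum_{k=1}^n\|y_k-y_{k-1}\|,$$

$$\gamma_i(y):=\sigma(x_i-y)+d(y)-d(x_i),\qquad h_i(y):=d(x_i)-d(y)-\|y-y_i\|-\alpha_it_i.$$

By (2), each $\gamma_i$ is nonnegative. We require

$$\sum_{i=1}^n\gamma_i(y_n)+\varepsilon\ell_n<\varepsilon r, \tag{4}$$

$$h_i(y_n)>0\qquad(1\le i\le n), \tag{5}$$

$$\sigma(x_i-y_n)-\sigma(x_i-y_{n-1})>(1-\varepsilon)\|y_n-y_{n-1}\|\qquad(1\le i<n). \tag{6}$$

These conditions hold trivially for $n=0$.

**Step 2: passage from $n$ to $n+1$.** By (4), $\ell_n<r$, and so $d(y_n)>r$. Choose $\eta>0$ such that $\eta<h_i(y_n)$ for $i\le n$ and

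$$\sum_{i=1}^n\gamma_i(y_n)+\varepsilon\ell_n+(n+1)\eta<\varepsilon r. \tag{7}$$

Take $a\in A$ with $\|a-y_n\|<d(y_n)+\eta$. For $0\le s\le r$ put $z(s):=y_n+s(a-y_n)/\|a-y_n\|$. Then

$$d(z(s))\le\|a-y_n\|-s<d(y_n)-s+\eta. \tag{8}$$

Define the continuous nonnegative functions

$$e_i(s):=s-\sigma(x_i-z(s))+\sigma(x_i-y_n),\qquad e:=\sum_{i=1}^ne_i.$$

By (8),

$$0\le\sum_{i=1}^n\gamma_i(z(s))\le\sum_{i=1}^n\gamma_i(y_n)-e(s)+n\eta. \tag{9}$$

From (7) and (9) we get $e(r)+\eta<\varepsilon r$, whereas $e(0)+\eta>0$. Hence there is $s\in(0,r)$ with

$$e(s)+\eta=\varepsilon s.$$

For this $s$, the point $z:=z(s)$ satisfies, for all $i\le n$,

$$\begin{gathered}\sum_{j=1}^n\gamma_j(z)+\varepsilon(\ell_n+\|z-y_n\|)<\varepsilon r,\qquad h_i(z)>0,\\ \sigma(x_i-z)-\sigma(x_i-y_n)>(1-\varepsilon)\|z-y_n\|.\end{gathered}\tag{10}$$

The first inequality follows from (7) and (9). The second holds because (8) gives $h_i(z)\ge h_i(y_n)-\eta$. The third holds because $e_i(s)\le e(s)<\varepsilon s$.

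The inequalities (10) persist near $z$, and the first one shows that $z\in B(y_0,r)\subseteq U$. Thus $d^\circ(z;v_{n+1})>\alpha_{n+1}$. We can therefore choose $y_{n+1}$ arbitrarily close to $z$, and $t_{n+1}>0$ arbitrarily small, with

$$d(y_{n+1}+t_{n+1}v_{n+1})-d(y_{n+1})>\alpha_{n+1}t_{n+1}.$$

This says that $h_{n+1}(y_{n+1})>0$. Also, $\gamma_{n+1}(y_{n+1})\le2t_{n+1}\|v_{n+1}\|$. So (4)–(6) hold for $n+1$ when $\|y_{n+1}-z\|$ and $t_{n+1}$ are small enough.

**Step 3: the limit.** By (4), $(y_n)$ converges to some $\bar y\in Z$. Choose $\psi_i\in Q$ with $\psi_i(x_i-\bar y)=\sigma(x_i-\bar y)$. By (2) and (5),

$$t_i\psi_i(v_i)=\sigma(x_i-\bar y)-\psi_i(y_i-\bar y)\ge d(x_i)-d(\bar y)-\|\bar y-y_i\|\ge\alpha_it_i.$$

For $n\ge i$, summing (6) over all indices larger than $n$ gives

$$\psi_i(y_n-\bar y)\ge\sigma(x_i-\bar y)-\sigma(x_i-y_n)>(1-\varepsilon)\|y_n-\bar y\|.$$

In particular $y_n\ne\bar y$ for $n\ge1$. Put $w_n:=(y_n-\bar y)/\|y_n-\bar y\|$. Then $\psi_i\in F$ and $\psi_i(v_i)\ge p(v_i)-1/i$ for every $i$. Each element of $D$ occurs infinitely often among the $v_i$. Hence $\sigma_F\ge p$ on $D$, and by continuity on $Z$. □

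**Remark 1.** If $\xi\in Y^{**}$ is a weak\* cluster point of $(w_n)$, then $\|\xi\|\le1$ and $\xi\ge1-\varepsilon$ on $F$.

Conversely, functionals that can be normed simultaneously are subgradients of one oriented distance function at all points.

**Theorem 3.2.** *Let $G\subseteq K^-$ be nonempty and countable, with $\operatorname{conv}G\subseteq\mathbb S^*$. Let $C$ be the weak\* closure of $\operatorname{conv}G$. Then there is a nontrivial closed free disposal set $A$ such that*

$$\partial\Delta_A(y)=C,\qquad\forall y\in Y.$$

*Moreover, every weak\* limit of a sequence in $G$ belongs to $\partial_M\Delta_A(y)$ for all $y\in Y$.*

*Proof.* Let $(\psi_n,c_n)_{n\ge1}$ list $G\times\mathbb Q$, with each pair repeated infinitely often. Put $\delta_n:=2^{-n^2}$ and $\rho_n:=\sum_{k>n}\delta_k$, so that $\rho_n/\delta_n\to0$. Define $g_0:=\psi_1$ and

$$g_n:=\max\big\{g_{n-1}-\delta_n,\ \min\{\psi_n+c_n,\ g_{n-1}+\delta_n\}\big\}.$$

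Since $|g_n-g_{n-1}|\le\delta_n$, the functions $g_n$ converge uniformly to a function $g$, and $|g-g_n|\le\rho_n$. By induction,

$$\min_{i\le n}\psi_i(v)\le g_n(y+v)-g_n(y)\le\max_{i\le n}\psi_i(v)\qquad(n\ge1). \tag{11}$$

Hence $g(y+v)-g(y)\le\sigma_C(v)$. It follows that $g$ is 1-Lipschitz, that $\partial g(y)\subseteq C$ for all $y$, and that $A:=\{g\le0\}$ is closed and free disposal.

We next show that $g=\Delta_A$. As $\|\psi_1+\dots+\psi_n\|=n$, there is a unit vector $u_n$ with $\psi_i(u_n)\ge1-1/n$ for all $i\le n$. By (11) and uniform convergence,

$$g(y+tu_n)\to g(y)+t,\qquad\forall y\in Y,\ \forall t\in\mathbb R. \tag{12}$$

In particular, $A$ is nontrivial. If $g(y)>0$, the Lipschitz property gives $d_A(y)\ge g(y)$, and (12) with $t<-g(y)$ gives the reverse inequality. If $g(y)\le0$, the same argument with $t>-g(y)$ gives $d_{A^c}(y)=-g(y)$. Thus $g=\Delta_A$.

Now fix $\psi\in G$, an open ball $V$ and $\varepsilon>0$. We claim that

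$$\psi\in\hat\partial_\varepsilon g(z)\quad\text{for some }z\in V. \tag{13}$$

This is clear if $g-\psi$ is constant on $V$. Otherwise there are $a,b\in V$ and $c\in\mathbb Q$ with $(g-\psi)(a)<c<(g-\psi)(b)$. For every large $n$ with $(\psi_n,c_n)=(\psi,c)$, the function $g_{n-1}-\psi-c$ then has a zero $z_n$ on the segment $[a,b]$.

On $B_n:=B(z_n,\delta_n/2)$ we have $|g_{n-1}-\psi-c|\le\delta_n$. Hence $g_n=\psi+c$ and $|g-\psi-c|\le\rho_n$ on $B_n$. Ekeland's principle yields $z\in B_n$ with $\|z-z_n\|\le2\rho_n/\varepsilon$ which minimizes $g-\psi+\varepsilon\|\cdot-z\|$ over $B_n$. For large such $n$, we have $z\in\operatorname{int}B_n\subseteq V$. This proves (13).

Applying (13) with shrinking balls about $y$ and $\varepsilon\downarrow0$ gives the last assertion. In particular, $G\subseteq\partial_Mg(y)\subseteq\partial g(y)$. Therefore $C\subseteq\partial g(y)$. □

Suitable sets $G$ can be produced by renorming. We use the classical triangular system of James [15].

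**Lemma 3.3.** *Suppose that a bounded net $(\phi_\alpha)$ in $K^-$ converges to $\phi$ weak\* but not weakly. Then there are an equivalent norm on $Y$ and a sequence $(\psi_n)$ in $K^-$ such that, for the new dual norm, $\operatorname{conv}\{\psi_n\}\subseteq\mathbb S^*$ and $(\psi_n)$ has a weak\* cluster point $\psi$ of norm at most $1/2$. In addition:*

(i) *If the net is a sequence and $\phi=0$, then $(\psi_n)$ can be chosen weak\* null.*

(ii) *If $K=\{0\}$, one can arrange that $\psi=0$.*

*Proof.* Choose $\xi\in Y^{**}$ with $\xi(\phi_\alpha)\not\to\xi(\phi)$. Subtracting an element of $Y$ from $\xi$, we may assume that $\xi(\phi)=0$. Pass to a subnet (a subsequence in case (i)) and rescale $\xi$, so that $1/2\le\xi(\phi_\alpha)\to1$. After dividing $\phi_\alpha$ by $\xi(\phi_\alpha)$, we have $\xi(\phi_\alpha)=1$ for all $\alpha$.

Put $R:=\|\xi\|+1$. By Helly's lemma, on any finite set of functionals $\xi$ agrees with some element of $R\mathbb B$. We can thus choose alternately $\psi_n=\phi_{\alpha_n}$, with increasing indices, and $u_n\in R\mathbb B$ such that

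$$|\psi_n(u_j)|<1/n\ \ (j<n),\qquad\psi_i(u_n)=1\ \ (i\le n),\qquad\phi(u_n)=0.$$

Let $\psi$ be a weak\* cluster point of $(\psi_n)$. It vanishes at every $u_j$. The formula

$$|y|:=\max\Big\{\|y\|/R,\ 2|\psi(y)|,\ \sup_n|\psi_n(y)|\Big\}$$

defines an equivalent norm with $|u_n|=1$. In its dual norm, each $\psi_n$ has norm at most $1$ and $\psi$ has norm at most $1/2$. Every convex combination of $\psi_1,\dots,\psi_n$ takes the value $1$ at $u_n$, and so has norm one.

In case (i), $(\psi_n)$ is weak\* null by construction. In case (ii), replace $\psi_n$ by $\psi_n-\psi$, and $\psi$ by $0$, before defining the norm. □

## 4. Critical points and constant Clarke subdifferentials

We can now answer the first question.

**Theorem 4.1.** *Let $Y$ be a WLD Banach space and $K\subseteq Y$ a convex cone. The following statements are equivalent:*

(a) *$(Y,K)$ has the positive Grothendieck property.*

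(b) *For every equivalent norm and every nontrivial free disposal set $A$, the set $\Sigma_0(A)\setminus\operatorname{bd}A$ is nowhere dense.*

(c) *For every equivalent norm and every nontrivial closed free disposal set $A$, there is $y\in Y$ with $0\notin\partial\Delta_A(y)$.*

(d) *Statement (c) holds with $\partial_M$ in place of $\partial$.*

*The implications* (b)⇒(c)⇒(d)⇒(a) *hold in every Banach space.*

*Proof.* (a)⇒(b). Suppose that (b) fails for some norm and some $A$. Since $\Sigma_0(A)$ is closed, it contains a nonempty open set $U$ disjoint from $\operatorname{bd}A$. Put $Q:=K^-\cap\mathbb B^*$, and let $M$ be as in the definition of a WLD space.

For each finite $J\subseteq Y$, choose a countable set $Q_J\subseteq Q$ whose restrictions to $J$ are dense in $\{\psi|_J:\psi\in Q\}\subseteq\mathbb R^J$. Let $\Phi(J)$ be a countable subset of $M$ that contains the supports of all members of $Q_J$ and whose closed span contains $J$. Apply Theorem 3.1 with $p=0$ and $\varepsilon=1/2$, obtaining $D$, $Z$ and $F$.

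Put $M_0:=M\cap D$. Then $Z$ is the closed span of $M_0$. The set

$$Q_0:=\{\psi\in Q:\operatorname{supp}\psi\subseteq M_0\}$$

is convex and weak\* compact. It is weak\* metrizable, because the countable set $M_0$ separates its points. It also contains $Q_J$ for every finite $J\subseteq D$. By compactness, each member of $Q$ agrees with some member of $Q_0$ on $D$, and hence on $Z$.

Whether an element of $Q$ lies in $F$ depends only on its restriction to $Z$. So the convex set $F_0:=F\cap Q_0$ is nonempty, and $\sigma_{F_0}=\sigma_F\ge0$ on $Z$. Members of $F_0$ vanish on $M\setminus M_0$. Therefore $\sigma_{F_0}\ge0$ on the span of $M$, and by continuity on $Y$.

By (3), $0$ lies in the weak\* closure of $F_0$. Metrizability gives a weak\* null sequence $(\psi_n)$ in $F_0$. By Remark 1 it is not weakly null. As $-\psi_n\in K^+$, this contradicts (a).

(b)⇒(c) holds because $Y\setminus A$ is nonempty and open. (c)⇒(d) holds because $\partial_M\Delta_A\subseteq\partial\Delta_A$.

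(d)⇒(a). If (a) fails, Lemma 3.3(i) gives an equivalent norm and a weak\* null sequence in $K^-$ whose convex hull lies in $\mathbb S^*$. Theorem 3.2 then gives a nontrivial closed free disposal set $A$ with $0\in\partial_M\Delta_A(y)$ for all $y$. □

**Remark 2.** (i) The boundary of a closed set is nowhere dense. So for closed $A$, statement (b) says that $\Delta_A$ is noncritical on a dense open subset of $Y$.

(ii) The hypothesis on $Y$ cannot be omitted. By Grothendieck's theorem (see [12]), $(\ell_\infty,\{0\})$ satisfies (a). Since $\ell_\infty$ is not reflexive, the weak and weak\* topologies differ on its dual ball. Lemma 3.3(ii) and Theorem 3.2 then show that (c) fails.

One may ask for more, namely that all subgradients at a generic point have norm one. This characterizes the case where $K^+$ is a reflexive cone in the sense of [7], with no restriction on the space.

**Theorem 4.2.** *For every Banach space $Y$ and convex cone $K$, the following statements are equivalent:*

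(a) *$K^+\cap\mathbb B^*$ is weakly compact.*

(b) *For every equivalent norm and every nontrivial free disposal set $A$, we have $\partial\Delta_A(y)\subseteq\mathbb S^*$ for all $y$ in a dense $G_\delta$ subset of $Y\setminus\operatorname{bd}A$.*

*Proof.* (a)⇒(b). Condition (a) does not depend on the equivalent norm. By Baire's theorem, it suffices to show for each $\theta\in(0,1)$ that $\Sigma_\theta(A)$ contains no nonempty open set disjoint from $\operatorname{bd}A$.

Suppose that it does. Apply Theorem 3.1 with $Q=K^-\cap\mathbb B^*$, $p=-\theta\|\cdot\|$, $\varepsilon<1-\theta$ and $\Phi\equiv\{0\}$. Take $\xi$ as in Remark 1. The convex set

$$F':=\{\psi\in Q:\xi(\psi)\ge1-\varepsilon\}\supseteq F$$

is weakly compact, and hence weak\* compact. Its restrictions to $Z$ form a weak\* compact convex subset of $Z^*$. By (3), applied in $Z^*$, some $\psi\in F'$ satisfies $\|\psi|_Z\|\le\theta$. Then $\psi(w_n)\le\theta$ for all $n$. So $\xi(\psi)\le\theta<1-\varepsilon$, a contradiction.

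(b)⇒(a). If (a) fails, the weak and weak\* topologies differ on $K^-\cap\mathbb B^*$. Lemma 3.3 and Theorem 3.2 give an equivalent norm and a nontrivial closed free disposal set $A$ with $\Sigma_{1/2}(A)=Y$. □

For the second question we keep the norm fixed. The value $C=\{0\}$ is excluded below, since it corresponds to the degenerate case $\operatorname{bd}A=Y$.

**Theorem 4.3.** *Let $Y$ be separable, and let $C\subseteq\mathbb B^*$ be nonempty, convex and weak\* compact, with $C\neq\{0\}$. The following statements are equivalent:*

(a) *There is a nontrivial set $A$ with $\partial\Delta_A(y)=C$ for all $y\in Y$.*

(b) *For each $\varepsilon\in(0,1)$ there is $\xi\in Y^{**}$ with $\|\xi\|\le1$ such that $\{\psi\in C:\xi(\psi)\ge1-\varepsilon\}$ is weak\* dense in $C$.*

(c) *$C$ is the weak\* closure of a convex subset of $\mathbb S^*$.*

*If these hold and $C\subseteq K^-$, then $A$ can be chosen closed and free disposal.*

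*Proof.* (a)⇒(b). Since $C\ne\{0\}$, the function $\Delta_A$ is not identically zero, so $U:=Y\setminus\operatorname{bd}A$ is nonempty. Apply Theorem 3.1 with $Q=C$, $p=\sigma_C$ and $Z=Y$. The convex set $F\subseteq C$ satisfies $\sigma_F=\sigma_C$, so it is weak\* dense in $C$. Now use Remark 1.

(b)⇒(c). Give $C^{\mathbb N}$ the product of the weak\* topologies, which is compact and metrizable. For $m,j\ge1$, the set

$$\{(\psi_n)\in C^{\mathbb N}:\|\psi_1+\dots+\psi_m\|>m-1/j\}$$

is open, by weak\* lower semicontinuity of the norm. It is dense, by (b) with $\varepsilon<1/(mj)$. The sequences that are weak\* dense in $C$ also form a dense $G_\delta$ set.

By Baire's theorem, some weak\* dense sequence in $C$ satisfies $\|\psi_1+\dots+\psi_m\|=m$ for all $m$. For convex weights $\lambda_1,\dots,\lambda_m$ we get

$$1\ge\Big\|\sum_i\lambda_i\psi_i\Big\|\ge m-\sum_i(1-\lambda_i)=1.$$

Thus $\operatorname{conv}\{\psi_n\}\subseteq\mathbb S^*$.

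(c)⇒(a) and the last assertion follow from Theorem 3.2, applied to a countable weak\* dense subset of the given convex set. When no cone is prescribed, use the cone $\{0\}$. □

The norm of $Y$ is *octahedral* if, for all unit vectors $v_1,\dots,v_m$ and all $\varepsilon>0$, some $u\in\mathbb B$ satisfies $\|u+v_i\|>2-\varepsilon$ for every $i$.

**Corollary 4.4.** *Let $Y$ be separable.*

(i) *Suppose that $K$ is not dense in $Y$. Some nontrivial free disposal set gives equality in (1) at every point if and only if $K^+\cap\mathbb B^*$ is the weak\* closure of a convex subset of $\mathbb S^*$.*

(ii) *Some nontrivial set $A$ satisfies $\partial\Delta_A\equiv\mathbb B^*$ if and only if the norm of $Y$ is octahedral.*

*Proof.* Part (i) is Theorem 4.3 for $C=K^-\cap\mathbb B^*\ne\{0\}$.

For (ii), suppose first that a convex set $H\subseteq\mathbb S^*$ is weak\* dense in $\mathbb B^*$. Given unit vectors $v_1,\dots,v_m$, choose $\psi_i\in H$ with $\psi_i(v_i)>1-\varepsilon/2$. Since $\|\sum_i\psi_i\|=m$, some $u\in\mathbb B$ has $\psi_i(u)>1-\varepsilon/2$ for all $i$. Hence $\|u+v_i\|>2-\varepsilon$.

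Conversely, Godefroy and Kalton [11, Lemma 9.1] proved that a separable space with octahedral norm admits $\xi\in Y^{**}$ with $\|\xi+v\|=1+\|v\|$ for all $v\in Y$. For each $\varepsilon>0$, the convex set $\{\psi\in\mathbb B^*:\xi(\psi)\ge1-\varepsilon\}$ then has support function $\|\cdot\|$. So Theorem 4.3(b) holds for $C=\mathbb B^*$. □

**Example 4.1.** Give $c_0$, $\ell_1$ and $L^1[0,1]$ their usual norms and cones. In each case a convex subset of $\mathbb S^*$ is weak\* dense in $K^+\cap\mathbb B^*$.

- For $c_0$, take the probability vectors in $\ell_1$. Here $\psi$ is the weak\* limit of $\psi+(1-\|\psi\|)e_n$.
- For $\ell_1$, take the $[0,1]$-valued sequences that are eventually equal to $1$.
- For $L^1[0,1]$, take the $[0,1]$-valued measurable functions that equal $1$ near $0$.

Thus each of these spaces contains a closed free disposal set with $\partial\Delta_A\equiv K^-\cap\mathbb B^*$. In contrast, let $A$ be any nontrivial closed set in $L^p[0,1]$, $1<p<\infty$, with any equivalent norm. By Theorem 4.2, all subgradients of $\Delta_A$ at a generic point have norm one.

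## 5. Optimality conditions with nonzero multipliers

Let $X$ be a Banach space, $S\subseteq X$ a nonempty closed set, and $f:X\to Y$ a continuously Fréchet differentiable map. Let $E\subseteq Y$ be nontrivial and free disposal. We consider

$$(\mathrm{VP})\quad\min_{x\in S}f(x),\qquad\qquad(\mathrm P_{y_0})\quad\min_{x\in S}\Delta_{-E}(f(x)-y_0).$$

A point $\bar x\in S$ is *weakly $E$-efficient* for (VP) if $(f(S)-f(\bar x))\cap(-\operatorname{int}E)=\emptyset$.

As in [19, Theorem 5.4], we use the following consequence of Ekeland's principle and Clarke's calculus. Let $g:Y\to\mathbb R$ be Lipschitz, and let $\bar x$ minimize $g\circ f$ on $S$ up to an error $\varepsilon\ge0$. Then for each $\lambda>0$ there are $\hat x\in S\cap B(\bar x,\lambda)$ and $y^*\in\partial g(f(\hat x))$ with

$$0\in\nabla f(\hat x)^*y^*+\frac\varepsilon\lambda\mathbb B_{X^*}+N(S;\hat x), \tag{14}$$

where $N$ is the Clarke normal cone. If $\varepsilon=0$, one may take $\hat x=\bar x$.

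In [19, Remark 9(ii)], the multiplier is found to be nonzero for convex $E$. Convexity is not needed.

**Theorem 5.1.** *Let $B(k,\rho)\subseteq K$ with $\rho>0$, let $0\notin\operatorname{int}E$, and put $\varepsilon:=\Delta_E(0)$. If $\bar x$ is weakly $E$-efficient and $\lambda>0$, then (14) holds for some $\hat x\in S\cap B(\bar x,\lambda)$ and some $y^*\in K^+\cap\mathbb B^*$ with $y^*(k)\ge\rho$.*

*Proof.* Put $g(y):=\Delta_E(f(\bar x)-y)$. Then $g\circ f\ge0$ on $S$, and $g(f(\bar x))=\varepsilon$. Since $\partial g(y)=-\partial\Delta_E(f(\bar x)-y)$, the assertion follows from (14), (1) and Proposition 2.2. □

For cones that need not be solid, Theorem 4.1 gives nonzero multipliers at most reference points. The bound is uniform over the approximate solutions, so the multipliers cannot tend weak\* to zero as the error vanishes.

**Theorem 5.2.** *Let $Y$ be WLD, and let $(Y,K)$ have the positive Grothendieck property. There is a dense open subset $\Omega$ of $Y\setminus\operatorname{cl}(f(S)+E)$ such that each $y_0\in\Omega$ admits $v\in Y$ and $\rho>0$ with the following property.*

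*Suppose that $\bar x\in S$ solves $(\mathrm P_{y_0})$ up to an error $\varepsilon\ge0$, and that $\lambda>0$ satisfies $f(B(\bar x,\lambda))\subseteq B(f(\bar x),\rho)$. Then (14) holds for some $\hat x\in S\cap B(\bar x,\lambda)$ and some $y^*\in K^+\cap\mathbb B^*$ with $y^*(v)\ge1$.*

*Proof.* Put $A:=f(S)+E$. We may assume that $\operatorname{cl}A\ne Y$, so $A$ is nontrivial and free disposal. By Theorem 4.1, the open set $\Omega:=Y\setminus(\operatorname{cl}A\cup\Sigma_0(A))$ is dense in $Y\setminus\operatorname{cl}A$.

Fix $y_0\in\Omega$. By (3) and upper semicontinuity, there are $v\in Y$ and $\rho>0$ with $\Delta_A^\circ(y;v)\le-1$ for all $y\in B(y_0,\rho)$.

The objective of $(\mathrm P_{y_0})$ equals $d_{f(x)+E}(y_0)$, and its infimum over $S$ is $\Delta_A(y_0)$. For $x\in S$ we therefore have

$$\Delta_A\big(y_0+f(x)-f(\bar x)\big)\le d_{f(x)+E}\big(y_0+f(x)-f(\bar x)\big)=d_{f(\bar x)+E}(y_0)\le\Delta_A(y_0)+\varepsilon.$$

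Thus $\bar x$ minimizes $g\circ f$ on $S$ up to $\varepsilon$, where $g(y):=-\Delta_A(y_0+y-f(\bar x))$. So (14) holds with $-y^*\in\partial\Delta_A(y_0+f(\hat x)-f(\bar x))$. The point $y_0+f(\hat x)-f(\bar x)$ lies in $B(y_0,\rho)$, whence $y^*(v)\ge1$. Finally, $y^*\in K^+\cap\mathbb B^*$ by (1). □

**Remark 3.** If the positive Grothendieck property fails, there are an equivalent norm and a closed free disposal set $E$ with $0\in\partial\Delta_{-E}(y)$ for all $y$. The usual rule, namely (14) with $y^*\in\partial\Delta_{-E}(f(\hat x)-y_0)$, is then satisfied by every feasible point of every problem. By Example 4.1, this happens in $c_0$, $\ell_1$ and $L^1[0,1]$ without renorming.

## 6. Conclusion

In a WLD space, oriented distance functions of nontrivial closed free disposal sets behave as follows.

- For a solid cone, they have no critical points.
- Under the positive Grothendieck property, their critical sets are nowhere dense for every equivalent norm.
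- Without this property, one of them is critical everywhere for some equivalent norm, in both the Clarke and the Mordukhovich sense.

In separable spaces, we have also identified the norms and cones for which (1) can be an equality at every point. Two questions remain open. One is to find the condition that replaces the positive Grothendieck property outside WLD spaces. The other is to characterize, for one fixed norm, the existence of a closed free disposal set with $\Sigma_0(A)=Y$.
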